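# Online Learning from Adversarial Standings

Claude

*Autonomous unpublished manuscript*

## A Expert selection from the standings

**Feedback beyond cost vectors** Quanrud and Khashabi [1] proved that mirror descent and the perturbed and lazy leaders tolerate adversarial delays. With $n$ experts and delays that sum to $D$, the regret is $O(\sqrt{D\ln n})$. These algorithms depend on the feedback only through its running total, and a delay hurts only because it makes this total wrong. We ask how little a learner needs to know about the total.

For example, a thread in the concurrent search tree of [1, Appendix B] knows exactly what its own search cost. It knows what other trees would have cost only through shared counters, whose staleness depends on what the learner has been doing. An investor may be worse off. She knows her own return, but for the other funds she sees only a league table, which lists names without numbers and may be late or slanted.

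Neither kind of information is worth much alone. A learner who sees only its own cost has regret $\Omega(\min\{T,\sqrt{nT}\})$ [2]. A learner who sees only an exact league table has regret $\Omega(T/\ln T)$, even with two experts (Theorem D.2). We show that the two together are as good as full information, up to logarithmic factors. Moreover, errors in the table cost only an additive term, even if they are never corrected and are chosen in response to the learner.

**The model** Let $n,T\ge 2$. The cost vectors $c_1,\dots,c_T\in[0,1]^n$ are fixed in advance. We write $L_t=\sum_{s\le t}c_s$, with $L_t=0$ for $t\le 0$.

In round $t$, the learner selects an expert $i_t$ and observes the number $c_t(i_t)$. The adversary then posts the *standings*, an ordering of $[n]$, which stays on record. The adversary knows all costs, past and future, and all random bits that the learner has used so far. Nothing else is ever revealed. The regret is
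$$R(T)=\sum_{t=1}^T c_t(i_t)-\min_i L_T(i).$$

The *error* of the standings of round $t$ is their largest inversion,
$$e_t=\max\{L_t(i)-L_t(j): i \text{ is placed no later than } j\}.$$
The *error index* $H$ is the least integer $H\ge 0$ such that $e_t\le H$ in all but at most $H$ rounds. In the exceptional rounds, the standings can be arbitrary.

**Theorem A.1.** *There is an algorithm that is given only $n$ and $T$ and that, with probability at least $1-3/T$, satisfies*
$$R(T)=O\left((\sqrt T\ln^4T+H)\ln n\right),$$
*where $H$ is the error index of the standings actually posted. It reads only $O(\sqrt T\ln n)$ entries of the standings in total.*

This is optimal up to logarithmic factors whenever it improves on the bandit bound and the trivial bound. Together with Theorem D.1, it shows that the minimax regret is
$$\min\{T,\ \sqrt{nT},\ \sqrt T+H\}$$
up to a factor polylogarithmic in $nT$. In particular, a bandit learner loses all polynomial dependence on $n$, and keeps the rate $\sqrt T$, when it is shown an ordering that is reliable only for gaps larger than $\sqrt T$. To our knowledge, the theorem is new even for $H=0$.

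Theorem A.1 follows from a more general statement about sampling (Theorem B.2). Suppose the learner can draw experts from some unknown distribution that is at least $1/C$ times the exponential weights distribution. Then $C$ takes the place of $n$ in the bandit bound.

**Earlier work** If every cost vector is $H$ rounds late and the learner sees nothing else, the regret is $\Omega(\sqrt{HT})$ [3]. The refinements of [1] that skip long delays [4, 5] therefore keep this rate on uniform delays. The same is true of the bounds of Bar-On and Mansour [6], who allow arbitrary revisions of past numerical feedback. Our model adds one number per round, the learner's own cost, and removes all the others.

Liu et al. [7] study learners who see only rankings. They prove impossibility results for nearly deterministic rankings, and positive results under assumptions on the ranking noise or on the variation of the utilities. Hazan and Koren [8] show that an oracle for the leader does not remove the polynomial dependence on $n$.

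Several known ideas enter our proof.

- The shrinking dartboard of Geulen, Vöcking and Winkler [9] can be run from the learner's own cost and *exact* samples of exponential weights. This is the case $C=1$.
- Bhaskara et al. [10] observed that the better of two samples from a stable distribution pays for a change in that distribution.
- The memory-bounded learners of [11, 12] keep a small pool of sampled experts and let the gains of a few pay for the losses of the rest. They sample uniformly, and their regret is polynomial in $n$.
- Dyadic lifetimes are standard in work on adaptive regret [13].

The new ingredient is Lemma B.3.

## B Exponential weights with covering samples

**Covering draws** For a temperature $h>0$, let
$$M_t=-h\ln\sum_{i=1}^n e^{-L_t(i)/h},\qquad p_t(i)=e^{(M_t-L_t(i))/h}.$$
Thus $p_t$ is the exponential weights distribution, $M_0=-h\ln n$, and $M_T\le\min_iL_T(i)$. For $s\le t$ we have
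$$L_t(i)-L_s(i)=M_t-M_s-h\ln\frac{p_t(i)}{p_s(i)}. \tag{1}$$
The left side is nonnegative and $M_t-M_s\le t-s$, so
$$p_t(i)\le e^{(t-s)/h}\,p_s(i). \tag{2}$$

A *draw for time $t$* returns the name of an expert. It is *$(C,h)$-covering* if its conditional distribution $q$, given everything that happened before the draw, satisfies $q(i)\ge p_t(i)/C$ for all $i$. The learner is not told $q$, $p_t$ or $h$. The adversary may place the remaining $1-1/C$ of the mass wherever it likes, so simply playing the draws can give linear regret.

**A result on tracking** We use fixed share [14] with implicit exploration, a combination due to Neu [15]. We include the proof because we need the bound for all numbers of switches at once.

There are $K$ slots. In round $t$, a vector $\ell_t\in[0,1]^K$ is determined by the past. The learner draws a slot $s_t$ from a distribution $x_t$ and sees $\ell_t(s_t)$. For a parameter $\theta>0$, let
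$$\hat\ell_t(s)=\frac{\ell_t(s)\,\mathbf 1\{s=s_t\}}{x_t(s)+\theta}.$$
Let $\pi$ be the law of a path $u\in[K]^T$ that starts at a uniform slot and, in each later round, is redrawn uniformly with probability $1/T$. The algorithm `track-the-slots` takes $x_t$ to be the law of $u_t$ under the weights $\pi(u)\exp(-\theta\sum_{v<t}\hat\ell_v(u_v))$. The usual forward recursion computes $x_t$ in $O(K)$ operations per round.

**Lemma B.1.** *With probability at least $1-2/T$, for every $r\ge1$ and every path $u$ made of at most $r$ constant stretches,*
$$\sum_{t=1}^T\ell_t(s_t)\le\sum_{t=1}^T\ell_t(u_t)+\frac{3r\ln(KT)}{\theta}+2\theta KT+2\ln T.$$

*Proof.* We have $\ell_t(s_t)=\langle x_t,\hat\ell_t\rangle+\theta\|\hat\ell_t\|_1$ and $x_t(s)\hat\ell_t(s)^2\le\hat\ell_t(s)$. Since $e^{-z}\le 1-z+z^2/2$ for $z\ge0$, round $t$ multiplies the total weight by at most
$$\exp\left(-\theta\ell_t(s_t)+\tfrac32\theta^2\|\hat\ell_t\|_1\right).$$
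The final total is at least the weight of $u$, so
$$\sum_t\ell_t(s_t)\le\sum_t\hat\ell_t(u_t)+\frac{\ln(1/\pi(u))}{\theta}+\frac{3\theta}{2}\sum_t\|\hat\ell_t\|_1. \tag{3}$$

Fix $y\in[0,1]^K$ and let $z=\theta y(s_t)\ell_t(s_t)/x_t(s_t)$. Then $\theta\langle y,\hat\ell_t\rangle\le z/(1+z)\le\ln(1+z)$. The conditional mean of $z$ is $\theta\langle y,\ell_t\rangle$, so the conditional mean of $\exp(\theta\langle y,\hat\ell_t-\ell_t\rangle)$ is at most 1. It follows that both
$$\sum_u\pi(u)\,e^{\theta\sum_t(\hat\ell_t(u_t)-\ell_t(u_t))}\qquad\text{and}\qquad e^{\theta\sum_t(\|\hat\ell_t\|_1-\|\ell_t\|_1)}$$
have mean at most 1. With probability at least $1-2/T$, neither exceeds $T$. In that case $\theta\sum_t\|\hat\ell_t\|_1\le\theta KT+\ln T$, and for all $u$,
$$\sum_t\hat\ell_t(u_t)\le\sum_t\ell_t(u_t)+\frac{\ln(T/\pi(u))}{\theta}.$$
Finally, a path with at most $r$ stretches has
$$\pi(u)\ge K^{-1}(KT)^{-(r-1)}(1-1/T)^{T-1}\ge(KT)^{-r}.$$
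Substituting these three bounds into (3) proves the lemma. ■

**Shortlists** The algorithm `follow-the-shortlist` has two integer parameters, a coverage factor $C\ge1$ and a block length $b\in[T]$. Let
$$\lambda=\lceil\log_2T\rceil+1,\qquad \delta=\frac1{16\lambda^2},\qquad k=48C\lambda^3.$$
Let $m=2^J$ be the least power of two with $mb\ge T$, so that $J+1\le\lambda$. For $a=0,\dots,m$, let $t_a=\min\{ab,T\}$.

A *dyadic interval* of level $j\in\{0,\dots,J\}$ is an interval $I=(a,a']\subseteq(0,m]$ where $a$ is a multiple of $2^j$ and $a'=a+2^j$. It stands for the rounds $t$ with $t_a<t\le t_{a'}$. There are fewer than $4T/b$ dyadic intervals.

The algorithm keeps $k$ slots per level, for a total of $K=k(J+1)$. For each dyadic interval $I=(a,a']$, it makes $k$ draws for time $t_a$ just after round $t_a$. These form the *shortlist* $S_I$, which occupies the slots of its level throughout $I$. In every round, the algorithm selects a slot by `track-the-slots` with
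$$\theta=\frac{3\ln(KT)}{2b\delta},$$
and plays the expert in that slot.

**Theorem B.2.** *The algorithm `follow-the-shortlist` makes $O(CT\ln^3T/b)$ draws. With probability at least $1-3/T$, the following holds for all integers $h\in[2b,2T]$ simultaneously. If every draw is $(C,h)$-covering, then*
$$R(T)\le h(\ln n+1)+O\left(\frac{CT\ln^7T}{b}\right).$$

When $h=2b$ balances the two terms, the regret is $O(\sqrt{CT\ln n}\,\ln^{7/2}T)$. Exact samples have $C=1$ and give the full-information rate. Uniform samples have $C=n$ and give the bandit rate, which also shows that the factor $\sqrt C$ is needed.

The difficulty is that the adversary can bias every fresh draw, and every switch between slots is charged in Lemma B.1. The next lemma shows that the shortlists contain a sequence of experts that pays for its own switches. While little weight is rising, one long-lived draw keeps up with exponential weights. When enough weight rises, some shortlist catches a rising expert, and its gain pays for the switches needed to reach it.

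**Lemma B.3.** *Fix $h\ge 2b$. Outside an event of probability at most $1/(4T^3)$, the following holds. If every draw is $(C,h)$-covering, then there are a partition of $(0,m]$ into some number $r$ of dyadic intervals, and an expert $i_I\in S_I$ for each part $I$, such that*
$$\sum_{I=(a,a']}\left(L_{t_{a'}}(i_I)-L_{t_a}(i_I)\right)+\delta hr\le\min_iL_T(i)+h(\ln n+1).$$

*Proof.* Write $P_a=p_{t_a}$. For a dyadic interval $I=(a,a']$, define the *gain* of expert $i$ and the set of *rising* experts by
$$g(i,I)=\ln\frac{P_{a'}(i)}{P_a(i)},\qquad A_I=\left\{i: g(i,I)\ge\frac1{2\lambda}\right\}.$$
Let $w(I)=P_a(A_I)$, and let $\mu(I)=\sum_{I'\subseteq I}w(I')$, where the sum is over dyadic intervals and includes $I$ itself. We call $I$ *calm* if $\mu(I)\le\delta$, and *busy* otherwise. All of these notions depend only on the costs, so none of them is random.

We first show that many experts lose almost nothing on a calm interval. Let $I=(a,a']$ be calm, and let $i$ satisfy $P_{a'}(i)>2P_a(i)$. Let $v$ be the last index in $[a,a')$ with $P_v(i)\le P_{a'}(i)/2$. By (2), $P_v(i)\ge e^{-1/2}P_{v+1}(i)$. Hence the weight of $i$ is at least $P_{a'}(i)/4$ at every index from $v$ to $a'$.

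The interval $(v,a']$ is a suffix of a dyadic interval, so the binary expansion of its length splits it into at most $\lambda$ dyadic intervals. The gains of $i$ on these pieces sum to at least $\ln2>1/2$. Thus $i$ is rising on one of them, and it contributes at least $P_{a'}(i)/4$ to $\mu(I)$. Summing over all such $i$, we have
$$\sum_{i:\,P_{a'}(i)>2P_a(i)}P_{a'}(i)\le4\mu(I)\le4\delta.$$

Let $G_I=\{i:P_{a'}(i)\ge(1-6\delta)P_a(i)\}$. Divide the experts into those whose weight more than doubles, the rest of $G_I$, and those outside $G_I$. This gives
$$1=\sum_iP_{a'}(i)\le4\delta+2P_a(G_I)+(1-6\delta).$$
Since $\delta\le1/64$, we also have $\ln(1-6\delta)\ge-7\delta$. Therefore, for every calm $I$,
$$P_a(G_I)\ge\delta,\qquad\text{and}\qquad g(i,I)\ge-7\delta\ \text{ for all } i\in G_I. \tag{4}$$

Next we show that the shortlists find the experts we need. Call a busy interval *minimal* if it contains no other busy interval. Consider the following conditions.

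(i) For every calm $I$, the shortlist $S_I$ meets $G_I$.

(ii) Every minimal busy $I$ contains a dyadic interval $I'$ such that $S_{I'}$ meets $A_{I'}$.

Let $A$ be a fixed set of experts. Conditioned on the past, a draw for time $t_a$ is both covering and outside $A$ with probability at most $1-P_a(A)/C\le e^{-P_a(A)/C}$. We multiply these bounds over the relevant draws, in the order in which they are made.

For a calm $I$, equation (4) shows that the probability that all draws are covering and (i) fails at $I$ is at most $e^{-k\delta/C}$. For a minimal busy $I$, the corresponding probability for (ii) is at most $e^{-k\mu(I)/C}\le e^{-k\delta/C}$. Now $e^{-k\delta/C}=e^{-3\lambda}\le(2T)^{-4}$, and there are fewer than $4T$ intervals. So outside an event of probability $1/(4T^3)$, covering draws imply (i) and (ii).

It remains to build the partition. Let $\nu$ be the number of minimal busy intervals. They are disjoint. In each, choose an interval $I'$ as in (ii), call it *caught*, and assign it an expert in $S_{I'}\cap A_{I'}$. Complete the partition with the maximal dyadic intervals that are disjoint from all caught intervals, and call these *fillers*.

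Every busy interval contains a minimal busy interval, and hence a caught one. So every filler $I$ is calm, and by (i) we can assign it an expert in $S_I\cap G_I$.

Suppose $\nu\ge1$. The parent of a filler is a proper ancestor of a caught interval, and each such ancestor has at most one filler as a child. There are thus at most $\nu J$ fillers, and $r\le\nu\lambda$. Since $1/(2\lambda)=8\delta\lambda$, equation (4) gives
$$\sum_Ig(i_I,I)\ge8\delta\lambda\nu-7\delta\lambda\nu\ge\delta r.$$
If $\nu=0$, then $r=1$ and the gain is at least $-7\delta$. In both cases, $\sum_Ig(i_I,I)\ge\delta r-1$.

We now sum (1) over the parts. The terms in $M$ telescope, and the total cost of the assigned experts is
$$M_T-M_0-h\sum_Ig(i_I,I)\le\min_iL_T(i)+h\ln n-\delta hr+h,$$
as claimed. ■

*Proof of Theorem B.2.* There are $k$ draws for each of fewer than $4T/b$ intervals, which gives the number of draws.

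Let $\ell_t(s)$ be the cost in round $t$ of the expert in slot $s$. It is determined before $s_t$ is drawn, so Lemma B.1 applies. With probability at least $1-3/T$, the conclusion of Lemma B.1 holds, and so does that of Lemma B.3 for each of the at most $2T$ values of $h$.

Fix an $h$ for which every draw is covering. The experts given by Lemma B.3 define a path of slots with at most $r$ constant stretches. Lemma B.1 charges $3\ln(KT)/\theta=2b\delta\le\delta h$ for each stretch. When we add the two lemmas, the terms in $r$ cancel, and
$$R(T)\le h(\ln n+1)+2\theta KT+2\ln T.$$
If $C\le T$, then $\theta=O(\lambda^3/b)$ and $K=O(C\lambda^4)$, and the bound follows. If $C>T$, it follows from $R(T)\le T\le CT/b$. ■

## C Late and ordinal leaders

**Sampling from the standings** The standings do not determine the exponential weights, or even whether those weights are concentrated or nearly uniform. They do suffice to cover them. The $\rho$th largest entry of any distribution is at most $1/\rho$, a fact familiar from universal coding of the integers [16].

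Let $\operatorname{har}(x)=\sum_{j=1}^x1/j$. To make a draw for time $t$, the procedure `harmonic-draw` makes two independent choices. It picks a lag $z\in[2T]$ with probability $1/(z\operatorname{har}(2T))$, and a place $\rho\in[n]$ with probability $1/(\rho\operatorname{har}(n))$. It returns the expert in place $\rho$ of the standings of round $t+1-z$. For rounds $s\le0$ it uses any fixed ordering, which has error 0.

*Proof of Theorem A.1.* We run `follow-the-shortlist` with `harmonic-draw` and
$$C=\lceil9\operatorname{har}(2T)\operatorname{har}(n)\rceil=O(\lambda\ln n),\qquad b=\min\{T,\lceil\lambda^4\sqrt T\rceil\}.$$
Consider any run, let $H\le T$ be its error index, and let $h=2\max\{b,H\}$. We claim that every draw of the run is $(C,h)$-covering.

Fix a draw for time $t$ and an expert $j$. At least $h-H\ge h/2$ of the lags $z\in[h]$ point to a round $s=t+1-z$ with $e_s\le H$. Fix such a lag, and let $\rho$ be the place of $j$ in round $s$.

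Each of the $\rho$ experts $i$ placed no later than $j$ has $L_s(i)\le L_s(j)+H$, and so $p_s(i)\ge e^{-1/2}p_s(j)$. Hence $p_s(j)\le e^{1/2}/\rho$. By (2), $p_t(j)\le e^{3/2}/\rho$. Summing over these lags, the draw returns $j$ with probability at least
$$\frac h2\cdot\frac1{h\operatorname{har}(2T)}\cdot\frac{e^{-3/2}p_t(j)}{\operatorname{har}(n)}\ge\frac{p_t(j)}C,$$
which proves the claim.

Theorem B.2 holds for all $h$ simultaneously, so it applies to this $h$ and gives
$$R(T)=O\left((b+H)\ln n+\frac{\lambda^8T\ln n}{b}\right).$$
If $b<T$, this is the stated bound. If $b=T$, then $T=O(\lambda^4\sqrt T)$ and the stated bound is trivial. Each draw reads one entry of the standings, and there are $O(\lambda^4T\ln n/b)=O(\sqrt T\ln n)$ draws. ■

**Standings with scores** Suppose the adversary instead posts a vector of *scores* $B_t\in\mathbb R^n$. We now let $e_t=\|B_t-L_t\|_\infty$ and define the error index as before. Scores improve the dependence on $n$, which matters when there are exponentially many experts.

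**Theorem C.1.** *With scores, there is an algorithm that is given only $n$ and $T$, makes $O(\sqrt{T\ln n})$ draws, and with probability at least $1-3/T$ satisfies*
$$R(T)=O\left(\sqrt{T\ln n}\,\ln^4T+H\ln n\right).$$

*Proof.* Run `follow-the-shortlist` with $C=15\lambda$ and $b=\min\{T,\lceil\lambda^4\sqrt{T/\ln n}\rceil\}$. Let $B_s=0$ for $s\le0$. To make a draw for time $t$, pick $j\in[\lambda]$ uniformly and set $h_j=\min\{2^jb,2T\}$. Then pick $z\in[h_j]$ uniformly, and return $i$ with probability proportional to $\exp(-B_{t+1-z}(i)/h_j)$.

Let $h$ be the least $h_j$ that is at least $2H$. It exists because $h_\lambda=2T$, and it satisfies $2b\le h\le2b+4H$. With probability at least $1/(2\lambda)$, a draw uses this temperature and a round $s$ with $e_s\le H$. In that case it returns $i$ with probability at least $e^{-2H/h}p_s(i)\ge e^{-2}p_t(i)$, by (2). Since $2e^2<15$, every draw is $(C,h)$-covering.

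Theorem B.2 now gives $O(\lambda^4T/b)=O(\sqrt{T\ln n})$ draws and regret $O((b+H)\ln n+\lambda^8T/b)$. This is the stated bound unless $b=T$ or $\ln n>T$, and in those cases the stated bound is trivial. ■

*Example C.2.* In the delayed setting of [1], let $B_t$ be the sum of the cost vectors delivered by the end of round $t$, and let $\sigma_t$ be the number still missing. Then $e_t\le\sigma_t$ and $\sum_t\sigma_t\le D$. By the minimality of $H$, at least $H$ rounds have $\sigma_t\ge H$. Thus
$$H\le\min\left\{\max_t\sigma_t,\ \sqrt D\right\}.$$
So for a learner who sees its own cost at once, Theorem C.1 is within logarithmic factors of the bound in [1] on every delay sequence, and is often polynomially better. The deliveries need no time stamps, and their schedule may depend on the learner's coins. By Theorem A.1, it is even enough to see the order of the coordinates of $B_t$.

*Example C.3.* In the tree update problem [17], the experts are the $n\le4^N$ search trees on $N$ keys. We scale the cost of a request to be its depth divided by $N$. Suppose the shared access counters are always within $H$ of the true counts in the $L_1$-norm, whether because increments are buffered, rounded or lost. The scores computed from them have error at most $H$. Theorem C.1 then bounds the excess search cost over the best fixed tree by
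$$O\left(N\sqrt{NT}\ln^4T+N^2H\right).$$
The algorithm builds $O(\sqrt{NT})$ trees and keeps $O(\ln^5T)$ of them at a time. A draw at temperature $h$ takes $O(N^3)$ arithmetic operations, by the recurrence
$$Z(x,y)=e^{-F(x,y)/(Nh)}\sum_{v=x}^yZ(x,v-1)\,Z(v+1,y),$$
where $F(x,y)$ sums the counters of keys $x$ through $y$, and $Z=1$ on empty ranges.

Here the staleness of the counters may be caused by the algorithm's own rebuilds. The analysis of `follow-the-lazy-leader` in [1] does not cover this case, because it needs an adversary that is oblivious to the random grid.

## D Lower bounds

**The rate** We first show that Theorem A.1 is tight up to logarithmic factors.

**Theorem D.1.** *For all $n,T\ge2$ and $H\ge0$, every learner has expected regret*
$$\Omega\left(\frac{\min\{T,\ \sqrt{nT},\ \sqrt T+H\}}{\sqrt{\ln(nT)}}\right)$$
*on some instance whose standings have $e_t\le H$ in every round.*

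*Proof.* Let $\Delta=\sqrt{2T\ln(nT)}$. Suppose first that $H<4\Delta$. Give one expert independent fair $\{0,1\}$ costs, give all others the complementary costs, and post exact standings. The learner pays $T/2$ in expectation and the best expert pays $T/2-\Omega(\sqrt T)$, which suffices.

Now suppose that $H\ge4\Delta$, and let
$$\varepsilon=\min\left\{\frac14,\ \frac18\sqrt{\frac nT},\ \frac H{2T}\right\}.$$
Take independent Bernoulli costs, with mean $1/2-\varepsilon$ for one uniformly random expert and mean $1/2$ for the others. By [2, Theorem A.2], every bandit algorithm has expected regret at least
$$\varepsilon T\left(1-\frac1n-\frac12\sqrt{-\frac Tn\ln(1-4\varepsilon^2)}\right)\ge\frac{\varepsilon T}3.$$

The adversary posts one fixed ordering whenever its error is at most $H$, and the true ordering otherwise. By Hoeffding's inequality and a union bound, every $L_t(i)$ is within $\Delta$ of its mean, except with probability $2(nT)^{-3}\le1/(4T^3)$. In that case all gaps are at most $\varepsilon T+2\Delta\le H$, and only the fixed ordering is posted.

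A learner that is always shown the fixed ordering is a bandit algorithm. So the expected regret is at least $\varepsilon T/3-1/(4T^2)$. Since $\varepsilon T\ge1/4$, this is at least $\varepsilon T/12$. ■

**The hypotheses** Theorem A.1 assumes that the learner sees its own cost, that it can read far down the standings, and that the costs are fixed in advance. None of these can be dropped. Part (i) below is in the spirit of [7], and part (ii) adapts the hidden leaders of [8].

**Theorem D.2.** *Let $T\ge4$. Every learner has the following worst-case expected regret.*

*(i) It is $\Omega(T/\ln T)$ if the learner sees exact standings but not its own cost, even for $n=2$.*

*(ii) It is at least $T/2$ if the learner sees its own cost and only the first $w$ places of exact standings, where $n\ge3wT^2$.*

*(iii) It is $\Omega(\sqrt{HT})$ if the learner sees its own cost and standings with error at most $H\in[T]$, but the costs may depend on its past choices, where $n>100T$.*

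*Proof.* (i) The learner's probabilities are determined by the standings, so we can construct the costs in advance. Let $J=\lfloor\log_2(T/2)\rfloor$. We proceed in stages, each of which starts with the two totals tied.

At the start of a stage, let $i$ be an expert that the learner selects next with probability at most $1/2$. Let $x_t$ be the probability of selecting $i$ in the $t$th round of the stage, if $i$ is placed first after every round of the stage. Let $\alpha_j$ be the average of $x_1,\dots,x_{2^j}$, so that $\alpha_0\le1/2$. In an *up* round, $i$ costs 0 and the other expert costs 1. A *down* round is the reverse.

If $\alpha_J\le3/4$, we play $2^J$ up rounds and make all later costs zero. This adds at least $2^J/4\ge T/16$ to the regret.

Otherwise, $\alpha_{j+1}-\alpha_j\ge1/(4J)$ for some $j<J$. We play $2^j$ up rounds followed by $2^j$ down rounds. The standings are exact throughout, the totals end tied, and the regret grows by $2^{j+1}(\alpha_{j+1}-\alpha_j)$. This is at least $1/(4J)$ per round. We repeat until $T/2$ rounds have passed, and make all later costs zero. In either case the regret is at least $\min\{T/16,\,T/(8J)\}$.

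(ii) Choose disjoint sets $V_1,\dots,V_T$ of $w$ experts each, uniformly at random. An expert in $V_s$ costs 0 in rounds $t\le s$, and all other costs are 1. After round $t$ we show $V_t$, whose members all have total 0. The best expert pays nothing.

Consider the run in which the learner is told that each of its costs is 1. Its choice in round $t$ depends only on its coins and on $V_1,\dots,V_{t-1}$. So this choice lies in $V_t\cup\dots\cup V_T$ with probability at most $wT/(n-wT)\le1/(2T)$. With probability at least $1/2$ this never happens. In that case this run is the real one, and the learner pays $T$.

(iii) Use $Q=\lfloor T/H\rfloor$ blocks of $H$ rounds, and let all costs after the last block be $1/2$. Expert 1 always costs $1/2$. Every other expert has an independent fair bit for each block, which is its cost throughout that block. However, once the learner has selected an expert, that expert costs $1/2$ from the next round on. The standings show the true order at the end of the last completed block, so their error is at most $H$.

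The current bit of an expert that has not been selected is independent of everything the learner has seen. The learner therefore pays $T/2$ in expectation.

By the Paley–Zygmund inequality, the bits of a given expert sum to at most $Q/2-\sqrt Q/4$ with probability at least $3/32$. By Chebyshev's inequality, more than $T$ experts have this property with probability at least $1/2$. One of them is never selected, and it pays at most $T/2-H\sqrt Q/4$. The best expert never pays more than $T/2$, so the expected regret is at least $H\sqrt Q/8=\Omega(\sqrt{HT})$. ■

We have not determined the exact logarithmic factors in Theorem A.1. We also leave open whether exact standings suffice when the costs are adaptive, a case that part (iii) does not address.
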